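\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{indentfirst}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\title{An Averaging Approach to the Convergence of the\\ Symplectic Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\zero}{\mathrm{zero}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\maketitle

\begin{abstract}
Several accelerated proximal point algorithms reduce the squared residual of a monotone inclusion at the rate $o(1/k^2)$ and have weakly convergent iterates. Yuan and Zhang proved both properties for their Symplectic Proximal Point Algorithm by combining three quadratic functionals with time-dependent coefficients. In this paper we give a shorter proof under the same hypotheses. After a linear change of variables, each iteration moves two points towards each other and applies the resolvent to one of them. A fixed weighted sum of their squared distances to a solution therefore decreases, and the rate follows from the triangle inequality and an elementary fact about averages. No preliminary $O(1/k^2)$ estimate is needed. The argument also gives weak convergence for a larger range of parameters, and it extends the rate of the Fast Krasnosel'ski\u{\i}--Mann algorithm to uniformly convex Banach spaces.
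\end{abstract}

\section{Introduction}

Many splitting methods of convex optimization are instances of the proximal point algorithm (PPA), so an acceleration of the PPA applies to all of them. In the worst case, the squared residual of the PPA has order $1/k$ \cite{gu20}. Halpern's iteration \cite{halpern67} improves this to $O(1/k^2)$ \cite{sabach17,lieder21,kim21}. Methods that combine momentum with a correction term reach $o(1/k^2)$. These include the algorithms of Maing\'e \cite{mainge22}, the Fast Krasnosel'ski\u{\i}--Mann (Fast K-M) algorithm of Bo\c{t} and Nguyen \cite{bot23}, and the Symplectic Proximal Point Algorithm (SPPA) of Yuan and Zhang \cite{yuan23}. Their analysis usually rests on Lyapunov functions that contain the residual with a weight of order $k^2$. We show that the main theorem on the SPPA can be proved without such a function.

\subsection{Existing Results}

Throughout, $\hh$ is a real Hilbert space and $A:\hh\to2^{\hh}$ is a maximally monotone operator whose set of zeros $\zero(A)$ is nonempty. By Minty's theorem, the resolvent $J_A=(I+A)^{-1}$ is defined on all of $\hh$. If $a\in A(x)$ and $a'\in A(x')$, monotonicity gives
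\begin{equation}
\label{eq:firm}
\norm{(x+a)-(x'+a')}^2\geqslant\norm{x-x'}^2+\norm{a-a'}^2.
\end{equation}
In particular, $J_A$ is single-valued and nonexpansive. We need two more standard facts. The first is Proposition 20.38(ii) in \cite{bauschke17}.

\begin{proposition}
\label{prop:closed}
If $a_k\in A(x_k)$, $x_k\rightharpoonup x$ weakly and $a_k\to0$ strongly, then $x\in\zero(A)$.
\end{proposition}

The second is a form of Lemma 2.5 in \cite{xu02}.

\begin{proposition}
\label{prop:average}
Let $p_k,q_k,e_k\geqslant0$ and $\lambda_k\in[0,1]$ satisfy $\sum\lambda_k=\infty$, $\sum e_k<\infty$ and
\[
p_{k+1}\leqslant(1-\lambda_k)p_k+\lambda_kq_k+e_k.
\]
Then $\limsup p_k\leqslant\limsup q_k$.
\end{proposition}
\begin{proof}
By induction, $p_n\leqslant p_N\prod_{k=N}^{n-1}(1-\lambda_k)+\sup_{k\geqslant N}q_k+\sum_{k=N}^{n-1}e_k$ for $n\geqslant N$. Let $n\to\infty$, so that the product tends to zero, and then let $N\to\infty$.
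\end{proof}

Given $r,C>0$ and $z_0=x_0\in\hh$, the SPPA is the iteration
\begin{equation}
\label{eq:sppa}
\tilde{x}_{k+1}=\frac{k}{k+r}x_k+\frac{r}{k+r}z_k,\qquad
x_{k+1}=J_A(\tilde{x}_{k+1}),\qquad
z_{k+1}=z_k+\frac{C}{r}(x_{k+1}-\tilde{x}_{k+1}).
\end{equation}
Its residual is $a_k:=\tilde{x}_k-x_k\in A(x_k)$ for $k\geqslant1$, written $\overline{A}(x_k)$ in \cite{yuan23}. The main result of Yuan and Zhang \cite[Theorems 5 and 6]{yuan23} is the following. If $r>1$ and $0<C<r-1$, then
\[
k^2\norm{a_k}^2\to0,\qquad k\inner{a_k,x_k-x^*}\to0\quad\forall x^*\in\zero(A),
\]
and $\{x_k\}$ and $\{z_k\}$ have a common weak limit in $\zero(A)$. Their proof first derives an $O(1/k^2)$ bound and the summability of $k\norm{a_k}^2$ from a Lyapunov function $\mathcal{E}$. Two further functionals, $\mathcal{G}_1$ and $\mathcal{G}_2$, then show that each term of $\mathcal{E}$ has a limit. Finally, summability forces the limit of $k^2\norm{a_k}^2$ to vanish. Zhang's recent analysis of an adaptive SPPA \cite{zhang26} also goes through $\mathcal{E}$ and $\mathcal{G}_1$.

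Another route is due to Bo\c{t}, Chenchene and Fadili \cite{bot24}. For a nonexpansive map $T$ on $\hh$, they study the generalized Fast K-M algorithm
\begin{equation}
\label{eq:fastkm}
y_{k+1}=y_k+\frac{\theta}{k+\sigma}(Ty_k-y_k)+\left(1-\frac{\alpha}{k+\sigma}\right)(Ty_k-Ty_{k-1}),
\end{equation}
where $\sigma>0$ and $1<\theta<\alpha-1$. Eliminating $z_k$ from \eqref{eq:sppa} gives this recursion with $y_k=\tilde{x}_k$, $T=J_A$, $\sigma=r$, $\alpha=r+1$ and $\theta=C+1$. Their simplified analysis, modeled on continuous time, uses a one-parameter family of energies with four terms each. It proves that the energies decrease for suitable parameters, compares two of them to obtain the existence of limits, and again identifies a limit by summability.

\subsection{Our Motivations and Contributions}

Much of the work in these proofs goes into cancelling inner products between the residual and the velocity. We avoid these products by changing variables. For $0<C<r$, put
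\begin{equation}
\label{eq:notation}
\beta=r-C,\qquad \gamma=r-1-C,\qquad t_k=k+r,\qquad m_k=\frac{rz_k-Cx_k}{\beta},\qquad d_k=m_k-x_k.
\end{equation}
The point $m_k$ turns out to be a running average of the earlier iterates, and the SPPA is Halpern's iteration with $m_k$ as a moving anchor. The proof then has two parts.
\begin{enumerate}
\item The quantity $V_k=C\norm{x_k-x^*}^2+\beta\norm{m_k-x^*}^2$ decreases, and hence $\sum\norm{d_k}^2/t_k<\infty$.
\item Because $J_A$ is nonexpansive, the scaled step $t_k\norm{x_{k+1}-x_k}$ contracts by the factor $1-\gamma/t_k$, up to an error of order $\norm{d_k}/t_k$. This is the only place where $C<r-1$ is needed.
\end{enumerate}

Section \ref{sec:3} contains the complete proof of the main result, and it does not depend on Sections \ref{sec:2} and \ref{sec:4}. It proves weak convergence for all $0<C<r$. This includes the choice $C=r-1$, which is used in most experiments of \cite{yuan23} but is excluded from the weak convergence theorem there. Section \ref{sec:2} gives the same argument for the underlying ODE. Section \ref{sec:4} recovers the explicit bounds of \cite[Theorem 4]{yuan23} and treats \eqref{eq:fastkm} in uniformly convex spaces.

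Several ingredients come from earlier work. The closest is that of Zhang, Zhou and Zhang \cite[Proposition 3.1 and Theorem 3.2]{sahm26}. They write a related second-order flow as a system of two mutually attracting points and use the continuous analogue of $V_k$ to prove boundedness. Their rates, in continuous and discrete time, are then obtained from separate energies of the usual kind. Also, $V_k=r\norm{z_k-x^*}^2+(Cr/\beta)\norm{x_k-z_k}^2$, so $V_k$ is a constant-coefficient version of $\mathcal{G}_1$. That functional is used for a similar summability statement in \cite[Appendix A]{zhang26}. Comparing consecutive steps by nonexpansiveness is the classical way to treat Halpern's iteration; see Sabach and Shtern \cite{sabach17}. For weak convergence we subtract the values of $V_k$ at two cluster points and then use an averaging recursion, as Jang and Ryu \cite{jang25} and Bo\c{t}, Fadili and Nguyen \cite{bot25} do for Nesterov's method. Our contribution is the exact averaging form of the discrete algorithm, and the observation that the two estimates above already give the $o(1/k^2)$ rate.

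\section{Continuous Time Perspective}
\label{sec:2}

Yuan and Zhang obtain \eqref{eq:sppa} by discretizing the system
\begin{equation}
\label{eq:ode}
Z=\frac{t}{r}\dot{X}+\left(1+\frac{t}{r}\right)A(X)+X,\qquad \dot{Z}=-\frac{C}{r}A(X),\qquad Z(0)=X(0)=x_0.
\end{equation}
In this section we reprove \cite[Theorems 2 and 3]{yuan23}. We use the continuous form of Proposition \ref{prop:average}, which follows by multiplying by $\exp\int\lambda$: if $p,q,e,\lambda\geqslant0$ are continuous on $[1,\infty)$, $\int\lambda=\infty$, $\int e<\infty$ and $\dot p\leqslant-\lambda p+\lambda q+e$, then $\limsup p\leqslant\limsup q$. We also use Opial's lemma \cite{opial67}: a trajectory converges weakly to a point of a nonempty set if its distance to each point of the set converges and all its weak sequential cluster points lie in the set.

\begin{theorem}
\label{thm:continuous}
Suppose that $A$ is single-valued, $0<C<r-1$, and $(X,Z)$ solves \eqref{eq:ode} with $A(X(t))$ differentiable in $t$. Then $t^2\norm{A(X)}^2\to0$ and $t\inner{A(X),X-x^*}\to0$ for every $x^*\in\zero(A)$. Moreover, $X$ and $Z$ have a common weak limit in $\zero(A)$.
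\end{theorem}
\begin{proof}
Let $t\geqslant1$, and write $a=A(X)$, $W=Z-X$ and $U=t\dot X$. Then
\begin{equation}
\label{eq:odeform}
(t+r)a=rW-U,\qquad \dot W=-\frac{C}{r}a-\frac{1}{t}U.
\end{equation}

Step 1: Distances. Let $\omega=Ct/(\beta t+r^2)$, which is bounded and satisfies $0<\dot\omega\leqslant\omega/t$. Eliminating $U$ from \eqref{eq:odeform} gives $\omega\dot W=(C/r)a-(r\omega/t)W$. Hence $V=\norm{Z-x^*}^2+\omega\norm{W}^2$ satisfies
\[
\dot V=-\frac{2C}{r}\inner{a,X-x^*}-\left(\frac{2r\omega}{t}-\dot\omega\right)\norm{W}^2\leqslant-\frac{\omega(1)}{t}\norm{W}^2.
\]
So $V$ converges, $X$ and $Z$ are bounded, and $\int_1^\infty t^{-1}\norm{W}^2\dd t<\infty$.

Step 2: Velocity. Differentiating the first equation of \eqref{eq:odeform} gives $\dot U=-(r/t)U-(1+C)a-(t+r)\dot a$. Monotonicity, applied to difference quotients, gives $\inner{U,\dot a}\geqslant0$. Substituting $a=(rW-U)/(t+r)$, we find
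\[
\frac{\dd}{\dd t}\norm{U}^2\leqslant-\frac{2\gamma}{t}\norm{U}^2+\frac{2r(1+C)}{t}\norm{U}\norm{W}
\leqslant-\frac{\gamma}{t}\norm{U}^2+\frac{r^2(1+C)^2}{\gamma t}\norm{W}^2.
\]
The last term is integrable, so $U\to0$. Next, eliminating $a$ from \eqref{eq:odeform} gives
\[
\dot W=-\frac{C}{t+r}W-\left(\frac1t-\frac{C}{r(t+r)}\right)U,\qquad\text{so}\qquad
\frac{\dd}{\dd t}\norm{W}^2\leqslant-\frac{2C}{t+r}\norm{W}^2+\frac{2}{t}\norm{U}\norm{W}.
\]
Since $\norm{U}\norm{W}\to0$, we get $W\to0$. Now \eqref{eq:odeform} yields $ta\to0$, which proves both rates. Finally, $\norm{X-x^*}$ converges because $V$ converges and $W\to0$. Proposition \ref{prop:closed} and Opial's lemma complete the proof.
\end{proof}

\section{Symplectic Proximal Point Algorithm}
\label{sec:3}

In this section the sequences are generated by \eqref{eq:sppa}, and we use the notation \eqref{eq:notation}. We first rewrite the iteration and estimate the distances to a solution.

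\begin{lemma}
\label{lem:form}
If $0<C<r$, then $m_0=x_0$ and
\begin{equation}
\label{eq:form}
\tilde{x}_{k+1}=x_k+\frac{\beta}{t_k}d_k,\qquad m_{k+1}=m_k-\frac{C}{t_k}d_k.
\end{equation}
\end{lemma}
\begin{proof}
Since $z_0=x_0$, we have $m_0=x_0$. The first equation holds because $\beta d_k=r(z_k-x_k)$. For the second,
\[
\beta m_{k+1}=rz_{k+1}-Cx_{k+1}=rz_k-C\tilde{x}_{k+1}=\beta m_k-\frac{C\beta}{t_k}d_k.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:fejer}
Let $0<C<r$ and $x^*\in\zero(A)$, and put $V_k=V_k(x^*)=C\norm{x_k-x^*}^2+\beta\norm{m_k-x^*}^2$. Then
\begin{equation}
\label{eq:fejer}
V_{k+1}+\frac{C\beta}{t_k}\norm{d_k}^2+C\norm{a_{k+1}}^2+2C\inner{a_{k+1},x_{k+1}-x^*}\leqslant V_k.
\end{equation}
Consequently $\{V_k\}$ converges, $\{x_k\}$ is bounded, $a_k\to0$, and $\sum\norm{d_k}^2/t_k<\infty$.
\end{lemma}
\begin{proof}
Expand the squares by \eqref{eq:form} and use $C+\beta=r\leqslant t_k$:
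\[
C\norm{\tilde{x}_{k+1}-x^*}^2+\beta\norm{m_{k+1}-x^*}^2
=V_k-\frac{C\beta}{t_k}\left(2-\frac{r}{t_k}\right)\norm{d_k}^2
\leqslant V_k-\frac{C\beta}{t_k}\norm{d_k}^2.
\]
Substituting $\tilde{x}_{k+1}=x_{k+1}+a_{k+1}$ gives \eqref{eq:fejer}. Every term in \eqref{eq:fejer} is non-negative, the inner product by monotonicity. The remaining claims follow by summation.
\end{proof}

The rate now follows by comparing two consecutive steps.

\begin{theorem}[$o(1/k^2)$ convergence rate]
\label{thm:rate}
If $r>1$ and $0<C<r-1$, then
\[
\lim_{k\to\infty}k^2\norm{a_k}^2=0,\qquad \lim_{k\to\infty}k\inner{a_k,x_k-x^*}=0\quad\forall x^*\in\zero(A).
\]
Moreover, $k\norm{x_{k+1}-x_k}\to0$ and $\norm{x_k-z_k}\to0$.
\end{theorem}
\begin{proof}
Let $u_k=t_k(x_{k+1}-x_k)$. By \eqref{eq:form},
\begin{equation}
\label{eq:linear}
t_ka_{k+1}=\beta d_k-u_k,\qquad d_{k+1}=\left(1-\frac{C}{t_k}\right)d_k-\frac{1}{t_k}u_k.
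\end{equation}
Since $t_{k+1}=t_k+1$ and $\gamma=\beta-1$, it follows that
\[
t_{k+1}(\tilde{x}_{k+2}-\tilde{x}_{k+1})=\beta d_{k+1}-t_{k+1}a_{k+1}
=\left(1-\frac{\gamma}{t_k}\right)u_k-\frac{\beta(1+C)}{t_k}d_k.
\]
As $J_A$ is nonexpansive, the norm of the left-hand side is at least $\norm{u_{k+1}}$. By hypothesis $0<\gamma<t_k$. With $K=\beta(1+C)/\gamma$, we therefore have
\begin{equation}
\label{eq:step}
\norm{u_{k+1}}\leqslant\left(1-\frac{\gamma}{t_k}\right)\norm{u_k}+\frac{\gamma}{t_k}K\norm{d_k}.
\end{equation}
By convexity of the square,
\[
\norm{u_{k+1}}^2\leqslant\left(1-\frac{\gamma}{t_k}\right)\norm{u_k}^2+\gamma K^2\frac{\norm{d_k}^2}{t_k}.
\]
The last term is summable by Lemma \ref{lem:fejer}, so Proposition \ref{prop:average} with $q_k=0$ gives $u_k\to0$. Apply the same proposition to the second equation of \eqref{eq:linear}, with $p_k=\norm{d_k}$, $\lambda_k=C/t_k$ and $q_k=\norm{u_k}/C$. This gives $d_k\to0$. The first equation of \eqref{eq:linear} then gives $t_ka_{k+1}\to0$. Since $\{x_k\}$ is bounded and $z_k-x_k=\beta d_k/r$, all four limits follow.
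\end{proof}

Weak convergence does not depend on the rate, and it holds for more parameters.

\begin{theorem}[Weak Convergence Property]
\label{thm:weak}
If $0<C<r$, then $\{x_k\}$ and $\{z_k\}$ have a common weak limit in $\zero(A)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:fejer} and Proposition \ref{prop:closed}, $\{x_k\}$ is bounded and its weak sequential cluster points lie in $\zero(A)$. Let $x'$ and $x''$ be two of them, and put $w=x'-x''$. The difference
\[
V_k(x'')-V_k(x')=2r\inner{z_k,w}+r\norm{x''}^2-r\norm{x'}^2
\]
converges, so $\inner{z_k,w}$ has a limit $\ell$. Since $rz_k=Cx_k+\beta m_k$, the update of $m_k$ can be written in two ways:
\begin{equation}
\label{eq:twoways}
m_{k+1}=\left(1-\frac{r}{t_k}\right)m_k+\frac{r}{t_k}z_k=\left(1-\frac{C}{t_k}\right)m_k+\frac{C}{t_k}x_k.
\end{equation}
The first form and Proposition \ref{prop:average}, with $p_k=|\inner{m_k,w}-\ell|$, give $\inner{m_k,w}\to\ell$. As $Cx_k=rz_k-\beta m_k$, also $\inner{x_k,w}\to\ell$. Thus $\inner{x',w}=\inner{x'',w}$, that is, $w=0$. Hence $x_k\rightharpoonup x'$.

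For any $v\in\hh$, the second form in \eqref{eq:twoways} and Proposition \ref{prop:average} give $|\inner{m_k-x',v}|\to0$. So $m_k\rightharpoonup x'$, and therefore $z_k\rightharpoonup x'$.
\end{proof}

This completes the proof of \cite[Theorems 5 and 6]{yuan23}.

\section{Further Results}
\label{sec:4}

\subsection{Explicit Bounds}

On the way to their main result, Yuan and Zhang state four non-asymptotic bounds \cite[Theorem 4]{yuan23}. Our proof does not need them, but we derive them for completeness. To obtain the same constants we use their Lyapunov function, with a shorter computation. Lemma \ref{lem:fejer} adds the bound \eqref{eq:critical}. It gives $\norm{a_k}^2=O(1/k^2)$ even when $C=r-1$, where \eqref{eq:last} gives only $O(1/k)$.

\begin{theorem}
\label{thm:explicit}
Let $0<C\leqslant r-1$, $x^*\in\zero(A)$ and $D=\norm{x_0-x^*}$. Then, for $k\geqslant1$,
\begin{gather}
\norm{a_k}^2\leqslant\frac{r^2(r-1)^2D^2}{C\gamma k^2+Cr(r-1)k},\qquad
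\inner{a_k,x_k-x^*}\leqslant\frac{r(r-1)D^2}{2Ck},\label{eq:last}\\
\norm{a_k}\leqslant\frac{2r(r-1)D}{Ck}.\label{eq:critical}
\end{gather}
In addition,
\begin{equation}
\label{eq:sums}
\sum_{k=1}^\infty\inner{a_k,x_k-x^*}\leqslant\frac{rD^2}{2C},\qquad
\sum_{k=0}^\infty(2\gamma k+r^2-1)\norm{a_{k+1}}^2\leqslant\frac{r^2(r-1)D^2}{C}.
\end{equation}
Where the left-hand side does not involve $x^*$, one may replace $D$ by $\dist(x_0,\zero(A))$.
\end{theorem}
\begin{proof}
Put $a_0=0$, $g_k=\tilde{x}_{k+1}-x_k$, $h_k=\inner{a_k,x_k-x^*}$ and $N_k=\norm{g_k-a_k}^2-\norm{g_k-a_{k+1}}^2$. For $k\geqslant1$, \eqref{eq:firm} gives $N_k\geqslant\norm{a_{k+1}-a_k}^2$. From \eqref{eq:sppa},
\begin{equation}
\label{eq:g}
r(z_k-x_k)=t_kg_k,\qquad r(z_k-x_{k+1})=kg_k+ra_{k+1},\qquad t_{k+1}g_{k+1}=kg_k+\beta a_{k+1}.
\end{equation}
The Lyapunov function of \cite{yuan23}, multiplied by $2r^2$, is $E_k=Q_k+(r-1)R_k$, where
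\[
Q_k=kt_k\left(\norm{a_k}^2-2\inner{a_k,g_k}\right),\qquad R_k=\frac{r^2}{C}\norm{z_k-x^*}^2.
\]

Step 1: Decrease of $E_k$. Write $a=a_{k+1}$. The definition of $N_k$ and \eqref{eq:g} give
\begin{align*}
Q_k&=kt_k\left(N_k+\norm{a}^2-2\inner{a,g_k}\right),\\
Q_{k+1}&=(k+1)\left((t_{k+1}-2\beta)\norm{a}^2-2k\inner{a,g_k}\right),\\
R_k-R_{k+1}&=(2r-C)\norm{a}^2+2k\inner{a,g_k}+2rh_{k+1}.
\end{align*}
The terms in $\inner{a,g_k}$ cancel in $E_k-E_{k+1}$, leaving
\begin{equation}
\label{eq:decrease}
E_k-E_{k+1}=kt_kN_k+2r(r-1)h_{k+1}+c_k\norm{a_{k+1}}^2\geqslant0,\qquad c_k=r(r-1)+\gamma(2k+r+1).
\end{equation}

Step 2: Last-iterate bounds. Completing the square gives
\[
E_k=\left(\frac{\gamma k^2}{r-1}+rk\right)\norm{a_k}^2+2rkh_k+\frac{r-1}{C}\norm{r(z_k-x^*)-\frac{Ck}{r-1}a_k}^2.
\]
Each of the three terms is non-negative, and hence at most $E_0=r^2(r-1)D^2/C$. The first two give \eqref{eq:last}. The third gives \eqref{eq:critical}, because $r\norm{z_k-x^*}^2\leqslant V_k\leqslant V_0=rD^2$ by convexity and Lemma \ref{lem:fejer}.

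Step 3: Sums. The first bound in \eqref{eq:sums} follows by summing \eqref{eq:fejer}. For the second, let $S=\sum\norm{a_k}^2<\infty$ and $\delta_k=a_{k+1}-a_k$. Splitting $kt_k=k^2+rk$, we have
\[
kt_kN_k\geqslant k^2\norm{\delta_k}^2+rk\left(\norm{a_k}^2-\norm{a_{k+1}}^2+2\inner{\delta_k,g_k}\right)
\geqslant rk\left(\norm{a_k}^2-\norm{a_{k+1}}^2\right)-r^2\norm{g_k}^2.
\]
By \eqref{eq:critical} and summation by parts, $\sum k(\norm{a_k}^2-\norm{a_{k+1}}^2)=S$. The Cauchy--Schwarz inequality, applied to the last equation of \eqref{eq:g}, gives
\[
t_{k+1}\norm{g_{k+1}}^2\leqslant(t_k-r)\norm{g_k}^2+\frac{\beta^2}{r}\norm{a_{k+1}}^2.
\]
Since $g_0=0$, summing yields $r^2\sum\norm{g_k}^2\leqslant\beta^2S$. Thus $\sum kt_kN_k\geqslant(r-\beta^2)S$, and \eqref{eq:decrease} gives $\sum(c_k+r-\beta^2)\norm{a_{k+1}}^2\leqslant E_0$. This proves the claim, because $c_k+r-\beta^2=2\gamma k+r^2-1+\gamma C$. The last sentence of the theorem follows by taking the infimum over $x^*$.
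\end{proof}

The coefficient $c_k$ agrees with the one in \cite{zhang26}. It is smaller by $2C$ than the one in the proof of \cite[Lemma 5]{yuan23}, where a term $Cr^{-2}\norm{a_{k+1}}^2$ is omitted when terms are collected. Step 3 shows that the summation bound stated in \cite{yuan23} is nevertheless correct.

\subsection{The Fast K-M Algorithm in Uniformly Convex Spaces}

The estimate \eqref{eq:step} uses no inner product, so it is valid in every normed space. To replace Lemma \ref{lem:fejer}, we use the following result of Xu \cite[Theorem 2]{xu91}. In a uniformly convex Banach space, for each $\rho>0$ there is a continuous, strictly increasing, convex function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ such that
\begin{equation}
\label{eq:xu}
\norm{(1-\lambda)x+\lambda y}^2\leqslant(1-\lambda)\norm{x}^2+\lambda\norm{y}^2-\lambda(1-\lambda)\varphi(\norm{x-y})
\end{equation}
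whenever $\norm{x},\norm{y}\leqslant\rho$ and $\lambda\in[0,1]$. The Hilbert space case of the next theorem is due to \cite{bot23,bot24}.

\begin{theorem}
\label{thm:banach}
Let $T$ be a nonexpansive self-map of a uniformly convex Banach space, with a fixed point $x^*$. If $\sigma>0$ and $1<\theta<\alpha-1$, then every sequence generated by \eqref{eq:fastkm} satisfies $k\norm{y_k-Ty_k}\to0$.
\end{theorem}
\begin{proof}
Put $r=\alpha-1$, $C=\theta-1$, $\beta=r-C$ and $\gamma=\beta-1>0$. In this proof let
\[
t_k=k+\sigma,\qquad \tilde{x}_k=y_k,\qquad x_k=Ty_k,\qquad d_k=\frac{t_k}{\beta}(y_{k+1}-x_k),\qquad m_k=x_k+d_k.
\]
At index $k+1$, \eqref{eq:fastkm} reads $\beta d_{k+1}=(t_k-C)(y_{k+1}-x_k)-\beta(x_{k+1}-x_k)$, so \eqref{eq:form} holds. Consider only those $k$ with $t_k\geqslant r$. Then \eqref{eq:linear} and \eqref{eq:step} follow as before.

Both updates in \eqref{eq:form} are convex combinations of $x_k$ and $m_k$, so $\max\{\norm{x_k-x^*},\norm{m_k-x^*}\}$ is non-increasing. Applying \eqref{eq:xu} to both updates gives $V_{k+1}\leqslant V_k-C\beta\varphi(\norm{d_k})/t_k$. Hence $\sum\varphi(\norm{d_k})/t_k<\infty$. For every $\varepsilon>0$, convexity of $\varphi$ gives
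\[
\norm{d_k}\leqslant\varepsilon+\frac{\varepsilon}{\varphi(\varepsilon)}\varphi(\norm{d_k}).
\]
Inserting this in \eqref{eq:step} and applying Proposition \ref{prop:average}, we get $\limsup\norm{u_k}\leqslant K\varepsilon$. So $u_k\to0$. As in Theorem \ref{thm:rate}, \eqref{eq:linear} now gives $d_k\to0$ and $t_k(y_{k+1}-Ty_{k+1})\to0$.
\end{proof}

\section{Conclusion and Discussion}

The SPPA alternates between averaging two points and applying the resolvent to one of them. In this form, its $o(1/k^2)$ rate follows from one expansion of squares, one triangle inequality and a scalar recursion. The form also separates the roles of the parameters. The condition $C<r$ makes both updates convex combinations, which is enough for weak convergence. The stronger condition $C<r-1$ makes the scaled step contract, which gives the rate.

Two questions are not settled here. When $C=r-1$, Theorems \ref{thm:weak} and \ref{thm:explicit} give weak convergence and the rate $O(1/k^2)$, but we do not know whether the rate is always $o(1/k^2)$. When $C>r$, the weight $\beta$ is negative and our argument does not apply. The experiments in \cite{yuan23} suggest that such values can be useful for particular operators, and it would be interesting to identify those operators.

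\end{document}
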